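\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ex}{\mathrm{ex}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\def\qed{\hfill\rule{.1in}{.1in}}

\begin{document}

\title{Fast Convergence of the Altafini Model under Recurrent Switching by a Fixed Choice of Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how fast the discrete-time Altafini model can be driven to zero by choosing the signs of the arcs of a given digraph. The signs are chosen once, and opposite arcs may receive different signs. The weights then vary arbitrarily in time, subject to positive self-weights, a lower bound $\beta$ on nonzero weights, and the use of every arc at least once in every $p$ steps. A quantitative form of structural unbalance is introduced and used to prove the following. (1) Every $n$-vertex digraph of maximum degree $\Delta$ in which each agent has at least two other neighbors has a signing whose convergence time is $O(\ln n+(\ln(\Delta+1))^C)$, with constants depending only on $\beta$ and $p$. (2) For $\beta\le 1/(\Delta+1)$, a family of digraphs of maximum degree $\Delta$ can be signed to be exponentially stable in some finite $\ell_q$ norm, uniformly over the family, if and only if every agent has another neighbor and the paths of agents with only one such neighbor have bounded length. (3) For $p=1$, $\beta\le 1/8$, and large $\Delta$, the best exponent $C$ in (1) is $\beta^{-1}\ln(1/\beta)$, up to absolute constant factors.
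\end{abstract}

\section{Introduction}

Distributed averaging is a basic mechanism in both multi-agent control and the theory of social influence, where it is known as the DeGroot model \cite{degroot}. Altafini \cite{altafini} added antagonism to this mechanism. In his model, each arc of a digraph carries a sign, and an agent averages its own opinion, the opinions of its friends, and the negated opinions of its adversaries. A survey of this and related models can be found in \cite{shi}.

The qualitative behavior of the discrete-time model under switching is well understood when the graphs are repeatedly jointly strongly connected. The absolute values of the opinions then reach a consensus \cite{meng,proskurnikov}. The model can be lifted to an ordinary consensus process of twice the size \cite{lift,xia}. Using this lift, Liu, Chen, Ba\c{s}ar, and Belabbas \cite{source} proved that uniform exponential convergence to zero is equivalent to repeated joint structural unbalance. They also asked how the rate of convergence can be characterized, and bounded it by the method of \cite{nedic}.

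That bound is expressed through an absolute probability sequence, which depends on the weights, and it tends to one as the number of agents grows. Structural unbalance alone cannot give a useful rate for a large network, since an unbalanced ring may need exponentially many steps to halve its opinions (Section \ref{discuss}). This raises three questions. Which property of a signed digraph guarantees fast convergence for all weights? Which digraphs can be given signs with this property? How much speed is lost when some agents have very large audiences?

The closest earlier results concern one fixed matrix. Bilu and Linial \cite{bilu} and Marcus, Spielman, and Srivastava \cite{mss} found signings of graphs with small eigenvalues; see \cite{xu,jss,beiruty} for recent progress. By \cite{mss}, a digraph whose in-degrees and out-degrees all equal $d\ge3$ has a signed adjacency matrix of norm at most $2\sqrt{d-1}$. This gives a size-independent rate when the weights are constant and equal. For random signs, \cite{han} controls the spectral radius when the degrees are large compared with $\ln n$. These results do not cover row-stochastic weights which are chosen after the signs and change with time. Such weights can concentrate almost all influence on a small balanced part of the network, much as a controller can localize a biased random walk \cite{azar}.

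This paper addresses the three questions for networks whose signs are fixed and whose arcs all recur within bounded time. Its contributions are first, a graphical sufficient condition which bounds the rate without reference to the number of agents; second, a proof that every digraph in which each agent has two other neighbors can be signed to meet this condition; third, a necessary and sufficient condition for a bounded-degree family to admit size-independent exponential stability; and last, a lower bound showing that the polylogarithmic dependence on the degree is unavoidable.

Several ideas are borrowed. The local lemma is applied to connected vertex sets as in \cite{bilu}. Short cycles are handled with a theorem of Chv\'atal and Lov\'asz \cite{chvatal}. Norms are converted into entropies by a change of measure of Donsker--Varadhan type \cite{dv}. The principle that an adversarial walk gains entropy when its trajectories rarely merge appears, for unsigned lossless expanders, in \cite{doron}.

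Section \ref{notion} fixes notation, and Section \ref{model} describes the model. The main results are stated in Section \ref{main} and proved in Section \ref{analysis}. Section \ref{discuss} explains why symmetric or random signs do not suffice, and Section \ref{ending} lists open problems.

\subsection{Preliminaries}\label{notion}

Let $[n]=\{1,\ldots,n\}$. The symbol $\|\cdot\|_q$ denotes the $\ell_q$ norm and the matrix norm it induces. Digraphs have no self-arcs or repeated arcs; the weight that an agent gives to itself is treated separately. If $(j,i)$ is an arc, then $j$ is its tail, $i$ is its head, and $j$ is a {\em neighbor} of $i$. Throughout, $\Delta\ge3$ is an upper bound on all in-degrees and out-degrees, and
$$\lambda=\ln(\Delta+1).$$
An {\em undirected cycle} is a cycle of the underlying multigraph. In particular, two opposite arcs form such a cycle.

A {\em route} of length $h\ge0$ is a sequence $v_0,\ldots,v_h$ in which each $v_{l+1}$ is a neighbor of $v_l$. Thus, a route traces information back toward its origin. For a set $\cS$ of vertices, $\B_r(\cS)$ is the subgraph formed by the vertices and arcs of all routes of length at most $r$ that start in $\cS$. We write $\B_r(u)$ for $\B_r(\{u\})$.

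We use $H$ for Shannon entropy and $D(Q\|P)$ for relative entropy, both with natural logarithms. We need their chain rules, the data processing inequality, and the following two facts \cite{cover}. Pinsker's inequality states that $|Q(\cE)-P(\cE)|\le\sqrt{D(Q\|P)/2}$ for every event $\cE$. Gibbs' inequality states that $H(X)+\E\ln w_X\le\ln\sum_iw_i$ for a random index $X$ and nonnegative numbers $w_i$.

\section{The Altafini Model with Fixed Signs}\label{model}

Let $\G$ be a digraph whose vertices $1,\ldots,n$ represent agents. A {\em signing} assigns a sign $\sigma_{ij}\in\{1,-1\}$ to each arc $(j,i)$. As in \cite{source}, the signs $\sigma_{ij}$ and $\sigma_{ji}$ need not agree. The vector of opinions $x(t)\in\R^n$ evolves according to
\begin{equation}\label{sys}
x(t+1)=A(t)x(t),\qquad t\ge0.
\end{equation}
Fix a number $\beta\in(0,1)$ and an integer $p\ge1$. The sequence $A(t)=[a_{ij}(t)]$ is called {\em admissible} if it satisfies the following assumption.

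\begin{assumption}\label{assume}
For all $i$ and $t$, we have $a_{ii}(t)>0$ and $\sum_j|a_{ij}(t)|=1$, and every nonzero entry of $A(t)$ has absolute value at least $\beta$. An off-diagonal entry $a_{ij}(t)$ can be nonzero only if $(j,i)$ is an arc of $\G$, and it then has sign $\sigma_{ij}$. For each arc $(j,i)$, the entry $a_{ij}(t)$ is nonzero at least once in every $p$ consecutive times.
\end{assumption}

The first sentence is the standing assumption of \cite{source}. The other two say that relationships are permanent, although they may be exercised intermittently and with changing strength. A bound which holds for all admissible sequences also covers admissible weights that depend on the state or are chosen by an adversary.

\subsection{Convergence Time}

Let $\Phi(t)=A(t-1)\cdots A(0)$. The {\em convergence time} $T(\G,\sigma)$ is the least $t$ such that $\|\Phi(t)\|_\infty\le1/2$ for every admissible sequence. Shifting time preserves admissibility, so $\|x(t)\|_\infty$ is at least halved in every $T(\G,\sigma)$ steps.

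For comparison, suppose that $p=1$ and that the signed digraph is strongly connected and structurally unbalanced. Proposition 3 in \cite{source} then gives the rate $1-\bar\delta\beta^2/(4\bar p^*)$. Here $\bar p^*$ is a path length in the lifted graph, and $\bar\delta$ is a lower bound on the entries of a sequence of probability vectors in $\R^{2n}$. In particular, $\bar\delta\le1/(2n)$ for every signing.

\section{Main Results}\label{main}

We first strengthen the notion of structural unbalance. We then show that the stronger notion implies fast convergence, and that it can always be arranged.

\subsection{Quantitative Structural Unbalance}

A signed digraph is {\em structurally balanced}, or simply balanced, if its vertices have labels $b_i\in\{1,-1\}$ with $\sigma_{ij}=b_ib_j$ on every arc. Equivalently, the product of the signs on each undirected cycle is positive \cite{harary}. Trees are balanced under every signing. The best one can ask, therefore, is that large balanced neighborhoods resemble trees.

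We say that agent $u$ is {\em $r$-tree-like} if $\B_r(u)$ has no undirected cycle. In this case, distinct routes of length at most $r$ from $u$ end at distinct agents. The {\em excess} of a subgraph $\B$ is
$$\ex(\B)=\sum_j\max\{d_j-1,0\},$$
where $d_j$ is the number of arcs of $\B$ with tail $j$. It counts how often routes merge in $\B$.

We say that a signed digraph is {\em $(r,K)$-unbalanced} if every set $\cS$ for which $\B_{5r}(\cS)$ is balanced has the following two properties:
\begin{enumerate}
\item every agent in $\cS$ is $r$-tree-like;
\item $\ex(\B_r(\cS))\le K|\cS|$.
\end{enumerate}

We also need a property of the unsigned graph. For an integer $L\ge1$, we say that $\G$ is {\em $L$-branching} if every agent has a neighbor and every directed path with $L$ distinct vertices contains an agent with at least two neighbors. Thus, $\G$ is $1$-branching exactly when every agent has at least two neighbors. No connectivity is required. Set
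$$\alpha=\frac{\beta^{pL}}{pL}.$$

\subsection{Exponential Convergence}

The first result is a rate bound in which $n$ does not appear.

\begin{theorem}\label{rate}
Suppose that a signed digraph is $L$-branching and $(r,K)$-unbalanced, where $K\ge1$, $r$ is a positive even integer, and
\begin{equation}\label{cond}
e^{\alpha r/2}\ge e^8(r+2)^4K\lambda^2/\alpha .
\end{equation}
Let $\ell=5rp$ and $q_0=256\,\ell\lambda^3\alpha^{-2}\beta^{-2\ell}$. Then, for every admissible sequence, every finite $q\ge q_0$, and every $t\ge0$,
\begin{equation}\label{decay}
\|\Phi(t)\|_q\le2e^{-\alpha t/(4q)}.
\end{equation}
Consequently, $T(\G,\sigma)\le\lceil4\alpha^{-1}(\ln n+q_0\ln4)\rceil$.
\end{theorem}

The next theorem is the central result of the paper.

\begin{theorem}\label{exist}
There is a constant $C$, depending only on $\beta$, $p$, and $L$, with the following property. Suppose that $\G$ is $L$-branching. Then, $\G$ has a signing $\sigma$ for which \eqref{decay} holds for every admissible sequence, every finite $q\ge\lambda^C$, and every $t\ge0$. For this signing,
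$$T(\G,\sigma)\le C\,(\ln n+\lambda^C).$$
\end{theorem}

Thus, if every agent has two neighbors, a single signing gives polylogarithmic convergence time for all admissible weights. If the degrees are bounded, the time is $O(\ln n)$ and the exponential rate does not depend on $n$.

For bounded degrees, the branching condition is also necessary. We say that a family of digraphs is {\em scalably stabilizable} if there are constants $q\in[1,\infty)$, $c>0$, and $\rho\in(0,1)$ such that each member has a signing with $\|\Phi(t)\|_q\le c\rho^t$ for all admissible sequences and all $t$.

\begin{theorem}\label{iff}
Suppose that all in-degrees and out-degrees in a family of digraphs are at most $\Delta$, and that $\beta\le1/(\Delta+1)$. Then, the family is scalably stabilizable if, and only if, there is an $L$ such that all its members are $L$-branching.
\end{theorem}

The restriction on $\beta$ only ensures that admissible sequences exist.

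\begin{remark}
If some agent $u$ is $h$-tree-like, then $\B_h(u)$ is balanced under every signing. Taking its labels as initial opinions gives $|x_u(h)|=1$, so $T(\G,\sigma)>h$. A bounded-degree $1$-branching digraph can have $\B_h(u)$ equal to a binary tree with $h$ of order $\ln n$. Hence, the term $\ln n$ in Theorem \ref{exist} cannot be removed, and the norm in Theorem \ref{iff} cannot be replaced by $\ell_\infty$.
\hfill$\Box$
\end{remark}

On digraphs which are locally tree-like, almost every signing is fast.

\begin{corollary}\label{random}
There is a constant $C$, depending only on $\beta$, $p$, and $L$, with the following property. Suppose that $n\ge4$, that $\G$ is $L$-branching, and that every agent is $\lceil C\ln\ln n\rceil$-tree-like. Then, a uniformly random signing satisfies $T(\G,\sigma)\le(\ln n)^C$ with probability at least $1-1/n$.
\end{corollary}

\subsection{Optimal Convergence Time}

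When the out-degrees are unbounded, the exponent in Theorem \ref{exist} matters. The following result shows that it must grow as $\beta$ decreases, and determines its order for $p=L=1$.

\begin{theorem}\label{sharp}
Suppose that $p=1$, fix $\beta\le1/8$, and let $\kappa=\beta^{-1}\ln(1/\beta)$.
\begin{enumerate}
\item For all sufficiently large $n$, every $1$-branching digraph on $n$ vertices has a signing with $T(\G,\sigma)\le(\ln n)^{61\kappa}$.
\item For infinitely many $n$, there is a strongly connected digraph on $n$ vertices, in which each agent has two or three neighbors, such that $T(\G,\sigma)\ge(\ln n)^{\kappa/13}$ for every signing. This remains true if only time-invariant weights are allowed.
\end{enumerate}
\end{theorem}

\section{Analysis}\label{analysis}

The analysis follows a random walk which traces an opinion back in time. Fix an admissible sequence and a horizon $N$. The {\em backward walk} $X_0,\ldots,X_N$ is the Markov chain on $[n]$ with transition probabilities
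$$P(X_{m+1}=j\mid X_m=i)=|a_{ij}(N-1-m)|.$$
At each step, it either waits or moves to a neighbor. Assumption \ref{assume} has the following consequence. Given a route of length at most $h$ from the current position, there is a trajectory of $ph$ steps which follows the route and then waits at its end. This trajectory has probability at least $\beta^{ph}$.

The idea of the proof is as follows. If opinions decay slowly, a suitably conditioned walk must spend most of its time in balanced regions. There, its trajectories branch often and merge rarely, so its entropy grows linearly. Growth of entropy in turn forces the $\ell_q$ norm to decay.

\subsection{Graphical Results}

We begin with the construction of the signing.

\begin{proposition}\label{signing}
For every digraph $\G$ and every integer $r\ge2$, there is a signing which is $(r,8r\lambda)$-unbalanced.
\end{proposition}

The proof uses two known results.

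\begin{lemma}\label{lll}
{\rm (Lov\'asz local lemma, Lemma 5.1.1 in \cite{alon})}
Let $\cE_1,\ldots,\cE_m$ be events such that each $\cE_i$ is mutually independent of the events $\cE_j$ with $j\notin\Gamma_i\cup\{i\}$. Suppose that there are $y_i\in[0,1)$ with $\Pr(\cE_i)\le y_i\prod_{j\in\Gamma_i}(1-y_j)$ for all $i$. Then, with positive probability, none of the events occurs.
\end{lemma}

\begin{lemma}\label{kernel}
{\rm (Chv\'atal and Lov\'asz \cite{chvatal})}
Every finite digraph has a set of vertices, no two of them joined by an arc, which can be reached from every vertex by a directed path of length at most two.
\end{lemma}

{\bf Proof of Proposition \ref{signing}:}
Let $K=8r\lambda$. We first find a signing $\sigma^0$ such that
\begin{equation}\label{first}
\ex(\B_r(\cS))\le K|\cS|\quad\text{whenever $\B_r(\cS)$ is balanced under $\sigma^0$.}
\end{equation}
Choose the signs independently and uniformly. Suppose that $\B_r(\cS)$ has $v$ vertices and $f$ arcs. Each of its vertices outside $\cS$ is the tail of one of its arcs, so $f\ge\ex(\B_r(\cS))+v-|\cS|$. At most $2^v$ of its $2^f$ signings are balanced. Therefore,
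\begin{equation}\label{prob}
\Pr\big(\B_r(\cS)\text{ is balanced}\big)\le2^{-(K-1)|\cS|}\quad\text{if }\ex(\B_r(\cS))>K|\cS|.
\end{equation}

Call agents $u$ and $u'$ {\em close} if $\B_r(u)$ and $\B_r(u')$ share a vertex. Each agent is close to at most $\Lambda=(\Delta+1)^{2r}$ agents, including itself. A {\em cluster} is a nonempty set which is connected under this relation. Any set splits into clusters whose subgraphs $\B_r$ are vertex-disjoint, and excess is additive over these subgraphs. It is thus enough to obtain \eqref{first} for clusters.

For each cluster $\cS$ with $\ex(\B_r(\cS))>K|\cS|$, let $\cE_\cS$ be the event that $\B_r(\cS)$ is balanced, and set $y_\cS=(4\Lambda^2)^{-|\cS|}$. This event is mutually independent of the events of those clusters which have no member close to a member of $\cS$. Walking around a spanning tree shows that at most $\Lambda^{2s-2}$ clusters of size $s$ contain a given agent. Hence, at most $|\cS|\Lambda^{2s}$ clusters $\cS'$ of size $s$ have a member close to a member of $\cS$. The numbers $y_{\cS'}$ of all these clusters sum to at most $|\cS|/3$, and so
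$$\prod_{\cS'}(1-y_{\cS'})\ge e^{-2|\cS|/3}\ge2^{-|\cS|}.$$
Since $r\ge2$ and $\lambda\ge\ln4$, we have $K\ge4+4r\lambda/\ln2$, that is, $2^{-(K-1)}\le1/(8\Lambda^2)$. By \eqref{prob} and Lemma \ref{lll}, the signing $\sigma^0$ exists.

We next change some signs to deal with short cycles. Call $w$ a {\em fork} if $\B_r(w)$ contains an undirected cycle $\mathbb{C}_w$ which includes an arc $e_w$ with head $w$. Fix such a cycle and arc for each fork. A fork is not $r$-tree-like.

Conversely, suppose that $u$ is not $r$-tree-like. Take a spanning tree of $\B_r(u)$ formed by shortest routes from $u$, and an arc $(j,i)$ of $\B_r(u)$ outside this tree. The depth of $i$ is at most $r-1$. Let $w$ be the last common vertex of the tree routes to $i$ and $j$. The cycle closed by $(j,i)$ consists of the route from $w$ through $i$ to $j$ and the possibly trivial tree route from $w$ to $j$. Both have length at most $r$. Thus, $w$ is a fork, and it lies in $\B_r(u)$.

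Form an auxiliary digraph on the forks, with an arc from $w$ to $w'\ne w$ whenever $w'$ lies on $\mathbb{C}_w$. Let $\mathcal{W}$ be the set given by Lemma \ref{kernel}. For distinct $w,w'\in\mathcal{W}$, the arc $e_{w'}$ is not on $\mathbb{C}_w$, because $w'$ is not. We can therefore make all the cycles $\mathbb{C}_w$, $w\in\mathcal{W}$, negative by reversing the signs of some of the arcs $e_w$. Let $\sigma$ be the resulting signing. If $u$ is not $r$-tree-like, a route of length at most $3r$ leads from $u$ to $\mathcal{W}$. Hence, $\B_{4r}(u)$ contains a negative cycle.

Finally, suppose that $\B_{5r}(\cS)$ is balanced under $\sigma$. For each vertex $u$ of $\B_r(\cS)$, the subgraph $\B_{4r}(u)$ is balanced, so $u$ is $r$-tree-like. This gives the first required property. It also shows that $\B_r(\cS)$ contains no fork, so $\sigma$ and $\sigma^0$ agree on it. The second property now follows from \eqref{first}.
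\qed

\medskip

The next lemma turns a bound on excess into an approximate forest. A {\em selection} designates one outgoing arc of each agent, if it has any, as {\em primary}. All other arcs are {\em secondary}. A route which uses only primary arcs is determined by its last vertex and its length.

\begin{lemma}\label{merge}
Suppose that $r\ge1$ and $\ex(\B_r(\cS))\le K|\cS|$ for all subsets $\cS$ of a set $\cU$. Let $\mu_u$, $u\in\cU$, be nonnegative numbers whose sum is at most one. Then, there is a selection for which
$$\sum_{u\in\cU}\mu_u\cdot\#\{\text{secondary arcs of }\B_r(u)\}\le16Kr\lambda.$$
\end{lemma}

{\bf Proof:}
For an arc $e$, let $g(e)$ be the sum of $\mu_u$ over those $u\in\cU$ for which $e$ belongs to $\B_r(u)$. This sum has at most $R=(\Delta+1)^r$ terms. At each agent, select an outgoing arc with the largest value of $g$. We must bound the sum of $g(e)$ over the secondary arcs.

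Fix $\theta>0$. Form a random set $\cS$ by including each $u\in\cU$ with $\mu_u\ge\theta/(2R)$ independently, with probability $\min\{1,4\mu_u/\theta\}$. If $g(e)\ge\theta$, the eligible agents contribute at least $\theta/2$ to $g(e)$. Hence, $e$ is absent from $\B_r(\cS)$ with probability at most $\exp(-2)$. If $e$ is secondary, the same bound holds for the primary arc with the same tail, so both are present with probability greater than $1/2$.

The number of secondary arcs which are present together with their primary arcs is at most $\ex(\B_r(\cS))\le K|\cS|$. Taking expectations gives
$$\#\{e\text{ secondary}:g(e)\ge\theta\}\le2K\,\E|\cS|.$$
Integrating over $\theta$, we obtain
$$\sum_{e\text{ secondary}}g(e)\le2K\sum_{u\in\cU}\int_0^{2R\mu_u}\min\Big\{1,\frac{4\mu_u}{\theta}\Big\}\,d\theta\le8K(1+\ln R)\le16Kr\lambda.$$
\qed

\medskip

The branching condition prevents the walk from staying on any one route.

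\begin{lemma}\label{spread}
Suppose that $\G$ is $L$-branching and that $u$ is $h$-tree-like. Let $\gamma$ be a route of length at most $h$ from $u$, and let $k\le h$ and $m+k\le N$. Then,
$$P(X_m,\ldots,X_{m+k}\text{ all lie on }\gamma\mid X_m=u)\le e^{1-\alpha k}.$$
\end{lemma}

{\bf Proof:}
Suppose that $(s+1)pL\le k$ and that the walk is still on $\gamma$ after $spL$ steps. Since routes from $u$ are unique, it has advanced at most $spL$ places along $\gamma$. From its position, follow $\gamma$ to the first agent which has at least two neighbors or is the end of $\gamma$. The vertices of $\gamma$ are distinct, so this takes at most $L-1$ moves. Then move to a neighbor which is not the next vertex of $\gamma$.

The resulting route from $u$ has length at most $spL+L\le h$ and is not an initial segment of $\gamma$. It therefore ends outside $\gamma$. Hence, the walk leaves $\gamma$ within the next $pL$ steps with probability at least $\beta^{pL}$. The probability in the lemma is thus at most $(1-\beta^{pL})^{\lfloor k/(pL)\rfloor}\le e^{1-\alpha k}$.
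\qed

\subsection{Entropy Estimates}

Fix a solution of \eqref{sys} with $x(N)\ne0$. Let $b_i(m)$ be the sign of $x_i(N-m)$, where the sign of zero is taken to be $1$. A step from $X_m=i$ to $X_{m+1}=j$ is {\em consistent} if
$$b_i(m)\,a_{ij}(N-1-m)\,b_j(m+1)>0.$$
Let $Q$ be a Markov law for $(X_0,\ldots,X_N)$ under which all steps are consistent. Its cost at step $m$ is
$$D_m=\E_Q\ln\frac{Q(X_{m+1}\mid X_m)}{P(X_{m+1}\mid X_m)}\ge0.$$
All entropies below are computed under $Q$.

\begin{lemma}\label{tilt}
For each $q\in[1,\infty)$, there is such a law $Q$ for which
$$q\ln\frac{\|x(0)\|_q}{\|x(N)\|_q}\ge q\sum_{m=0}^{N-1}D_m+H(X_N)-H(X_0).$$
\end{lemma}

{\bf Proof:}
Let $Z=|x_{X_N}(0)|$ if all $N$ steps are consistent, and $Z=0$ otherwise. Let $P_i$ be the law of the backward walk started at $i$, and let $z_i$ be the mean of $Z$ under $P_i$. From \eqref{sys},
$$|x_i(N-m)|=\sum_jb_i(m)\,a_{ij}(N-1-m)\,b_j(m+1)\,|x_j(N-1-m)|.$$
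Dropping the negative terms and iterating gives $|x_i(N)|\le z_i$. In particular, $z\ne0$.

Set $\nu_i=z_i^q/\|z\|_q^q$. Give each trajectory $\omega$ that starts at an agent $i$ with $z_i>0$ the probability
$$Q(\omega)=\nu_iP_i(\omega)Z(\omega)/z_i.$$
This is a product of factors each involving at most two consecutive positions, so $Q$ is Markov. Its steps are consistent, and $X_0$ has law $\nu$. By the chain rule,
$$\sum_mD_m=\E_Q\ln|x_{X_N}(0)|-\E_Q\ln z_{X_0}.$$
The definition of $\nu$ gives $q\,\E_Q\ln z_{X_0}=q\ln\|z\|_q-H(X_0)$. Gibbs' inequality gives $q\,\E_Q\ln|x_{X_N}(0)|\le q\ln\|x(0)\|_q-H(X_N)$. Since $\|x(N)\|_q\le\|z\|_q$, the lemma follows.
\qed

\medskip

We now show that entropy increases over every time window of small cost.

\begin{lemma}\label{gain}
Suppose that the hypotheses of Theorem \ref{rate} hold, and that $Q$ is a Markov law with consistent steps. Let $k=r/2$ and $\tau=\alpha\beta^\ell/(16\lambda)$. Then, whenever $m+\ell\le N$,
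\begin{equation}\label{block}
H(X_{m+2k})-H(X_{m+k})\ge\frac{\alpha k}{4}-\frac{k\lambda}{\tau^2}\sum_{s=m}^{m+\ell-1}D_s.
\end{equation}
\end{lemma}

{\bf Proof:}
Write $Y=X_{m+k}$ and $Y'=X_{m+2k}$, and let $\bar D$ be the sum in \eqref{block}. We use the identity
$$H(Y')-H(Y)=H(Y'\mid Y)-H(Y\mid Y').$$
Given $Y'$, there are at most $(\Delta+1)^k$ possible values of $Y$, so this difference is at least $-k\lambda$. Since $\alpha/4\le\lambda$, this proves \eqref{block} if $\bar D>2\tau^2$. From now on, assume that $\bar D\le2\tau^2$.

Let $\mu$ be the law of $X_m$ under $Q$. Let $\tilde P$ be the law of $(X_m,\ldots,X_{m+\ell})$ obtained by starting from $\mu$ and using the transition probabilities $P$. The relative entropy of $Q$ with respect to $\tilde P$ on this window is $\bar D$. By Pinsker's inequality, their probabilities of any event in the window differ by at most $\tau$.

Let $\cU$ be the set of agents $u$ such that, starting from $X_m=u$, every $\ell$-step trajectory of positive $P$-probability has only consistent steps. An inconsistent step has probability zero under $Q$, and probability at least $\beta^\ell(1-\mu(\cU))$ under $\tilde P$. Thus,
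\begin{equation}\label{bad}
1-\mu(\cU)\le\tau\beta^{-\ell}.
\end{equation}

Consider a route of length at most $5r$ from $u\in\cU$ to an agent $j$. It is realized by a trajectory of $\ell=5rp$ steps. Self-weights are positive, so $b_j(m+\ell)$ equals $b_u(m)$ times the product of the signs on the route. If the route ends with a move from $i$ to $j$, comparison with the route stopped at $i$ gives
$$\sigma_{ij}=b_i(m+\ell)\,b_j(m+\ell).$$
Hence, $\B_{5r}(\cU)$ is balanced, and so is $\B_{5r}(\cS)$ for every $\cS\subseteq\cU$. It follows that all agents in $\cU$ are $r$-tree-like, and that Lemma \ref{merge} applies to $\cU$ and $\mu$. Fix the selection which it provides.

Let $\cE$ be the event that $X_m\in\cU$ and no secondary arc is used between times $m+k$ and $m+2k$. Suppose that the walk starts at $u\in\cU$ and uses a given arc $(j,i)$ in this interval. Then, the arc belongs to $\B_r(u)$, and $X_m,\ldots,X_{m+k}$ all lie on the unique route of length at most $r$ from $u$ to $j$. By Lemma \ref{spread}, this has $P$-probability at most $e^{1-\alpha k}$. Combining this with Lemma \ref{merge}, \eqref{bad}, and \eqref{cond},
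$$1-Q(\cE)\le\tau+\tau\beta^{-\ell}+16Kr\lambda e^{1-\alpha k}\le\frac{\alpha}{8\lambda}+\frac{\alpha}{8\lambda}=\frac{\alpha}{4\lambda}\le\frac14.$$

On $\cE$, the value of $Y$ is determined by $Y'$ and the number of moves between them, which lies in $\{0,\ldots,k\}$. Conditioning on whether $\cE$ occurs gives
\begin{equation}\label{back}
H(Y\mid Y')\le\ln2+\ln(k+1)+(1-Q(\cE))k\lambda\le\ln(r+2)+\frac{\alpha k}{4}.
\end{equation}

On $\cE$, the agent $Y$ is $k$-tree-like, because $\B_k(Y)$ is contained in $\B_r(X_m)$. A walk from $Y$ which ends at $Y'$ after $k$ steps must stay on the unique route joining them. By Lemma \ref{spread}, the $k$-step transition probability satisfies $P(Y'\mid Y)\le e^{1-\alpha k}$ on $\cE$. The data processing inequality then gives
\begin{equation}\label{forward}
H(Y'\mid Y)\ge\E_Q\big[-\ln P(Y'\mid Y)\big]-\bar D\ge\frac34(\alpha k-1)-1.
\end{equation}
Subtracting \eqref{back} from \eqref{forward} yields
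$$H(Y')-H(Y)\ge\frac{\alpha k}{2}-2-\ln(r+2).$$
This is at least $\alpha k/4$, since \eqref{cond} implies $\alpha k\ge8+4\ln(r+2)$.
\qed

\subsection{Proofs of Main Results}

{\bf Proof of Theorem \ref{rate}:}
Fix a finite $q\ge q_0$, a horizon $N$, and a solution with $x(N)\ne0$. Let $Q$ be given by Lemma \ref{tilt}. With $k$ and $\tau$ as in Lemma \ref{gain}, we have $q_0=\ell\lambda/\tau^2$.

Let $J\ge0$ be the number of nonnegative multiples $m$ of $k$ with $m+\ell\le N$, so that $N-Jk<\ell$. Sum \eqref{block} over these $m$. Each $D_s$ is counted at most $\ell/k$ times, and the left sides account for $Jk$ consecutive steps of the walk. In each of the other $N-Jk$ steps, entropy decreases by at most $\lambda$. Therefore,
$$H(X_N)-H(X_0)\ge\frac{\alpha Jk}{4}-q_0\sum_sD_s-\ell\lambda\ge\frac{\alpha N}{4}-2\ell\lambda-q_0\sum_sD_s.$$
Since $q\ge q_0$ and $D_s\ge0$, Lemma \ref{tilt} gives
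$$\ln\frac{\|x(0)\|_q}{\|x(N)\|_q}\ge\frac{\alpha N}{4q}-\frac{2\ell\lambda}{q}.$$
As $2\ell\lambda/q\le2\tau^2<\ln2$, this proves \eqref{decay}. The bound on $T(\G,\sigma)$ follows from $\|\Phi(t)\|_\infty\le n^{1/q_0}\|\Phi(t)\|_{q_0}$.
\qed

\medskip

{\bf Proof of Theorem \ref{exist}:}
Let $r$ be the least positive even integer such that
\begin{equation}\label{radius}
e^{\alpha r/2}\ge8e^8r(r+2)^4\lambda^3/\alpha.
\end{equation}
This is \eqref{cond} with $K=8r\lambda$. Take the signing given by Proposition \ref{signing}. Since $\lambda\ge\ln4>1$, we have $r=O(\ln\lambda)$ and hence $\ln q_0=O(\ln\lambda)$, with constants depending only on $\beta$, $p$, and $L$. Both conclusions follow from Theorem \ref{rate}.
\qed

\medskip

{\bf Proof of Theorem \ref{iff}:}
Sufficiency follows from Theorem \ref{exist}. For necessity, let $q$, $c$, and $\rho$ be the constants of the family. Consider one member with its signing, and let every agent give constant weights of equal magnitude to itself and its neighbors. These weights are admissible. An agent without neighbors would never change its opinion, so every agent has a neighbor.

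Let $v_1,\ldots,v_h$ be distinct agents, each with exactly one neighbor, such that $v_{l+1}$ is the neighbor of $v_l$ for $l<h$. Give these agents initial opinions $\pm1$ with $x_{v_l}(0)=\sigma_{v_lv_{l+1}}x_{v_{l+1}}(0)$, and give all others the opinion zero. By induction, $x_{v_l}(t)=x_{v_l}(0)$ whenever $l\le h-t$. For $t=\lfloor h/2\rfloor$, it follows that
$$c\rho^t\ge\|\Phi(t)\|_q\ge2^{-1/q}.$$
This bounds $h$ uniformly over the family.
\qed

\medskip

{\bf Proof of Corollary \ref{random}:}
Take $\Delta=n-1$ and $K=2+2\log_2n$. The least positive even $r$ satisfying \eqref{cond} is $O(\ln\ln n)$. If $C$ is large enough, all agents are therefore $r$-tree-like. The estimate \eqref{prob} is valid for any $K$. Hence, the probability that some balanced $\B_r(\cS)$ has excess greater than $K|\cS|$ is at most
$$\sum_{s\ge1}n^s(2n^2)^{-s}\le\frac1n.$$
Outside this event, the signing is $(r,K)$-unbalanced, and Theorem \ref{rate} applies with $\ln q_0=O(\ln\ln n)$.
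\qed

\medskip

For the lower bounds, we need the following observation. Given labels $b\in\{1,-1\}^n$, call an arc $(j,i)$ {\em frustrated} if $\sigma_{ij}\ne b_ib_j$.

\begin{lemma}\label{trap}
Suppose that the weights are admissible and time-invariant, and let $\phi>0$. Suppose that, for every $t$, the backward walk from some fixed agent $u$ uses a frustrated arc within $t$ steps with probability at most $t\phi$. Then, $\|\Phi(t)\|_\infty>1/2$ for all $t<1/(4\phi)$. In particular, $T(\G,\sigma)\ge1/(4\phi)$.
\end{lemma}

{\bf Proof:}
Take $x(0)=b$. Then, $b_ux_u(t)$ is the mean of $(-1)^F$, where $F$ is the number of uses of frustrated arcs in the first $t$ steps. This mean is at least $1-2t\phi$.
\qed

\medskip

{\bf Proof of Theorem \ref{sharp}:}
For the upper bound, take $\Delta=n-1$, so that $\lambda=\ln n$. Here $\alpha=\beta$. As $n\to\infty$, the least even solution of \eqref{radius} is $r=(6+o(1))\beta^{-1}\ln\lambda$. Since $\ell=5r$, it follows that $q_0=\lambda^{60\kappa+3+o(1)}$. As $\kappa>16$, Proposition \ref{signing} and Theorem \ref{rate} give the first assertion.

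For the lower bound, let $M$ be a large integer, and let
$$d=\Big\lfloor\frac{\ln M}{8\beta}\Big\rfloor-1.$$
Take $M$ disjoint complete binary trees of depth $M(d+1)$, with roots $o_1,\ldots,o_M$. Each non-leaf has its left and right children as neighbors, and each leaf has $o_1$ and $o_2$ as neighbors. For $i\in[M]$, call every vertex at depth $(i-1)(d+1)$ an {\em entrance of type $i$}. The {\em gate} of such an entrance is the vertex reached from it by $d$ moves to the left. This gate has $o_i$ as a third neighbor.

Routes lead from every vertex to $o_1$, from $o_1$ to every root, and from the roots to every vertex. The digraph is therefore strongly connected. Its size satisfies $\ln n=O(M\ln M)$, where constants may depend on $\beta$.

Fix any signing. Label the roots by independent uniform signs, and extend the labels so that no tree arc is frustrated. Call a gate {\em open} if the arc from its third neighbor is not frustrated, and {\em closed} otherwise. Let each agent give weight of magnitude $\beta$ to itself and to all its neighbors except one favored neighbor, which receives the remainder. The favored neighbors are chosen as follows.
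\begin{enumerate}
\item The $d$ agents preceding a gate on the route from its entrance favor their left children if the gate is open, and their right children if it is closed.
\item An open gate favors its third neighbor.
\item Every other non-leaf favors its left child, and every leaf favors $o_1$.
\end{enumerate}
These weights are admissible and time-invariant.

When the walk moves, it chooses the favored neighbor with probability at least $1-3\beta\ge e^{-4\beta}$, and any other given neighbor with probability at most $2\beta$. Suppose that the walk is at an entrance. If its gate is closed, the next $d$ moves lead to that gate with probability at most $(2\beta)^d$. If its gate is open, the next $d+1$ moves lead through that gate to a root with probability at least
$$e^{-4\beta(d+1)}\ge M^{-1/2}.$$

Start the walk at a root $o_c$. To reach a leaf without leaving through a gate, it must visit one entrance of each type. For $i\ne c$, its trajectory up to the entrance of type $i$ is independent of the label of $o_i$. Given that trajectory, the corresponding gate is open with probability $1/2$. Averaged over the labels, the probability of reaching a leaf in this way is thus at most $(1-M^{-1/2}/2)^{M-1}$. Summing over $c$, we can fix labels for which this probability is at most
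$$\eta=M\exp\Big(-\frac{M-1}{2\sqrt M}\Big)$$
for every starting root.

A frustrated arc can be used only from a closed gate or a leaf. Before time $t$, the walk from $o_1$ makes at most $t$ visits to entrances and at most $t$ visits to roots. Hence, Lemma \ref{trap} applies with $\phi=(2\beta)^d+\eta$. Since $2\beta\le\beta^{2/3}$, we have $\phi=O(M^{-\kappa/12})$, uniformly in the signing. Together with $\ln n=O(M\ln M)$, this gives $1/(4\phi)\ge(\ln n)^{\kappa/13}$ for all large $M$.
\qed

\section{Discussions}\label{discuss}

The signs in Theorem \ref{exist} have to be chosen with care. Consider the {\em ring} on $n\ge5$ agents, in which the neighbors of $i$ are $i-1$ and $i+1$ modulo $n$. It is strongly connected, is $1$-branching, and has bounded degree.

\begin{proposition}\label{ring}
Suppose that $\G$ is the ring and that $\beta\le1/4$. If opposite arcs have equal signs, then $T(\G,\sigma)\ge2^{n/2-4}$. If the signing is uniformly random, then $T(\G,\sigma)\ge n^{1/4}/16$ with probability tending to one as $n\to\infty$.
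\end{proposition}

{\bf Proof:}
Suppose that opposite arcs have equal signs along a segment of $2h+1$ agents. Then, the segment can be labeled so that none of the arcs along it is frustrated. Let the middle agent give weight of magnitude $\beta$ to each neighbor. Let every other agent of the segment give $\beta$ to itself, $\beta$ to its outer neighbor, and $1-2\beta\ge2\beta$ to its inner neighbor. Complete these to any admissible time-invariant weights.

By the gambler's ruin formula, a walk which leaves the middle reaches an end of the segment before returning with probability at most $2^{1-h}$. Lemma \ref{trap} gives $T(\G,\sigma)\ge2^{h-3}$.

For the first assertion, take $h=\lfloor(n-1)/2\rfloor$. For the second, take $h=\lfloor\frac14\log_2n\rfloor$. Each of $\lfloor n/(2h+1)\rfloor$ disjoint segments has the required property independently, with probability $4^{-h}\ge n^{-1/2}$. With probability tending to one, at least one of them does.
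\qed

\medskip

The first assertion includes structurally unbalanced signings. It shows that unbalance alone allows exponentially long convergence times. It also shows that the asymmetric signs permitted in \cite{source} are essential for Theorem \ref{exist}. The second assertion shows that the tree-like hypothesis cannot be dropped from Corollary \ref{random}.

\begin{remark}
The recurrence of every arc in Assumption \ref{assume} cannot be replaced by strong connectivity of the arcs in use. On the complete digraph, the weights could then use only one Hamiltonian cycle. The argument in the proof of Theorem \ref{iff} would give $\|\Phi(t)\|_\infty=1$ for all $t<n$, under every signing.
\hfill$\Box$
\end{remark}

\section{Conclusion}\label{ending}

When every agent has at least two neighbors, one fixed signing has been shown to make the Altafini model converge in polylogarithmic time for all admissible time-varying weights. For bounded degrees, the time is logarithmic, and the families which admit size-independent exponential stability have been characterized. For unbounded degrees and $p=1$, the order of the optimal exponent has been determined for $\beta\le1/8$.

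The constants are large and have not been optimized, and the proof does not supply a polynomial-time algorithm for finding the signs. Finding such an algorithm remains open. Another open problem is a graphical condition on a given signing which is necessary, as well as sufficient, for a size-independent rate.

\end{document}
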